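# Shallow classical shadows beyond the variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows built from Haar-random bases have a variance set by the Frobenius norm of the observable, have light tails, and allow each basis to be reused for many shots. Cho, Oh and Kim recently obtained the first property at logarithmic depth. We derive all three from one moment bound. The measurement is a layer of random block unitaries followed by Bell measurements between neighbouring blocks, and the estimator is exactly unbiased. For every state and all Hermitian observables, each joint moment of fixed order agrees with a Haar moment up to $\epsilon$ times the product of the Frobenius norms. The depth is $O(\log(n/\epsilon))$ on a line without ancillas, and the agreement holds within a single typical basis. In particular, the variance is at most $1+o(1)$ times the global Clifford variance, even when each basis is used for $N_S$ shots, at depth $O(\log(nN_S))$. This depth is optimal among all ancilla-free circuits and unbiased estimators. We also determine the optimal depth on grids and with all-to-all connectivity. For the original two-layer ensemble, in contrast, the Frobenius bound fails at the eighth moment even with Haar-random blocks.

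## I. Introduction

Many tasks in quantum state learning reduce to predicting expectation values of an unknown $n$-qubit state $\rho$. In the classical shadow protocol [1], one draws a unitary $U$ from an ensemble, measures $U\rho U^\dagger$ in the computational basis, and stores $|\psi_b\rangle=U^\dagger|b\rangle$. In terms of the shadow channel $\mathcal M(X)=\mathbb E_U\sum_b\langle\psi_b|X|\psi_b\rangle\,|\psi_b\rangle\langle\psi_b|$, an unbiased estimate of $\operatorname{Tr}(O\rho)$ is

$$\hat o=\operatorname{Tr}\big[O\,\mathcal M^{-1}(|\psi_b\rangle\langle\psi_b|)\big].\tag{1}$$

The benchmark is the Haar ensemble. Let $d=2^n$, and let $W_\pi$ permute tensor factors. For traceless observables,

$$\mathbb E_{\mathrm H}[\hat o_1\cdots\hat o_p]=\prod_{j=1}^p\frac{d+1}{d+j}\sum_{\pi\in S_{p+1}}\operatorname{Tr}\big[W_\pi(\rho\otimes O_1\otimes\cdots\otimes O_p)\big].\tag{2}$$

The variance is therefore at most $3\|O\|_2^2$. The $p$th moment is at most $(p+1)!\,\|O\|_2^p$, so sample means concentrate exponentially [2,3]. Moreover, a basis can be used for up to $d$ shots at a constant-factor cost [2,4,5]. Global Clifford measurements have the first property but lack the other two [2].

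It is natural to ask how much of this survives at low depth [6]. Logarithmic-depth approximate designs control a biased estimator, with errors measured in trace norm [7]. Cho, Oh and Kim [5] showed that the approximate-design condition cannot by itself give Frobenius-norm bounds. They then analysed two staggered layers of random $k$-qubit Clifford gates directly. Their main theorem gives $\operatorname{Var}[\hat o]\le 8e^{45/c}\|O\|_2^2$ when $k2^{k/2}\ge cn$. It concerns the second moment, with one shot per basis. For observable estimation with reused bases, their results on shallow circuits are negative.

We extend the guarantee to moments of every order and to individual bases. This requires a different second layer.

**Definition 1 (Bell-linked block ensemble).** Fix $\ell\le n/18$. Divide the qubits into blocks $1,\dots,m$ of at least $18\ell$ qubits each. Write block $i$ as $L_iC_iR_i$, where $L_i$ and $R_i$ contain $\ell$ qubits. Apply an independent random unitary $V_i$ to each block. For $i<m$, measure the $\ell$ qubit pairs of $R_iL_{i+1}$ in the Bell basis. Measure all remaining qubits in the computational basis.

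Each $|\psi_b\rangle$ is then a random matrix product state whose bond dimension is much smaller than its block dimension. We couple it to a Gaussian matrix product state, in a norm that is dual to the Frobenius norm and stable under tensor products. Different outcomes of the same circuit couple to independent Gaussian states, so a single basis already averages over the ensemble.

We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for Schatten norms and $\|\cdot\|_{L^r}$ for norms of random variables. The traceless part of $O$ is $O_0$. Its *full-support part* $O^\circ$ consists of the Pauli terms that are nontrivial on every block. With $N_U$ independent bases and $N_S$ shots in each, $\bar o$ denotes the mean of the $T=N_UN_S$ estimates.

## II. Results

### A. Statistical guarantees and limitations

**Theorem 1 (Haar moments within one shallow basis).** Let $t\ge4$, $0<\epsilon\le1$ and $2^\ell\ge 8nt^2/\epsilon$. Draw the blocks of the Bell-linked ensemble from unitary $t$-designs. Let $p\ge1$, let $s\ge2$ be even, and suppose that $\nu=(p+1)s\le t$. Then, for every state $\rho$ and all Hermitian $O_1,\dots,O_p$,

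$$\Big\|\,\mathbb E_b[\hat o_1\cdots\hat o_p\mid U]-\mathbb E_{\mathrm H}[\hat o_1^\circ\cdots\hat o_p^\circ]\,\Big\|_{L^s(U)}\le\epsilon\,\nu^p\prod_{a=1}^p\|O_a\|_2,\tag{3}$$

where $\hat o_a^\circ$ is the Haar estimator of $O_a^\circ$.

Equation (3) can be achieved without ancillas at depth $O(t\log(nt/\epsilon))$ on a line. Passing from $O$ to $O^\circ$ costs essentially nothing. For traceless $O$ and even $p$ with $2p+2\le t$, we show in Appendix G that

$$\mathbb E[\hat o^p]\le\mathbb E_{\mathrm H}[\hat o^p]+2\epsilon(2p+2)^p\|O\|_2^p.\tag{4}$$

The cases $p=1,2$ already strengthen the variance guarantee of Ref. [5].

**Corollary 1 (Variance with reused bases).** Let $0<\eta\le1$, and choose $\ell$ as in Theorem 1 with $t=6$ and $\epsilon=\eta/(100\sqrt{N_S})$. If the blocks are $4$-designs, then for every $\rho$, $O$ and $N_U$,

$$\operatorname{Var}[\bar o]\le(1+\eta)\frac{\operatorname{Var}_{\mathrm H}[\hat o]}{N_UN_S}.$$

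For $N_S=1$, uniformly random Clifford blocks suffice.

For $N_S=1$ this is a two-layer Clifford circuit of logarithmic depth, as in Ref. [5]. Its variance is bounded by $1+\eta$ times the global Clifford value for each state and observable. For larger $N_S$, the shots are as useful as if each had its own Haar-random basis. The required depth cannot be lowered.

**Theorem 2 (Optimal depth for basis reuse).** Fix $C\ge7$ and let $1\le N_S\le d$. Consider ancilla-free circuit ensembles that admit, for each Hermitian $O$, an unbiased estimator $f_O(U,b_1,\dots,b_{N_S})$ with variance at most $C\|O_0\|_2^2/N_S$ on every state. The least depth of such an ensemble is

- $\Theta(\log(nN_S))$ on a line,
- $\Theta\big((\log(nN_S))^{1/\delta}\big)$ on a grid of fixed dimension $\delta$,
- $\Theta(\log\log(nN_S))$ with all-to-all connectivity.

Reference [5] asks whether other circuits can attain the multi-shot scaling of exact $4$-designs at sublinear depth with efficient post-processing. On a line, Theorem 2 shows that this scaling is attainable precisely for $N_S=2^{o(n)}$.

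| Measurement | Depth, line | Depth, all-to-all | Moments bounded | Shots per basis |
|---|---|---|---|---|
| Exact designs [2,8] | $n$ | $\log n$ | any fixed order | up to $d$ |
| Cho–Oh–Kim [5] | $\log n$ | $\log\log n$, with ancillas | second | 1 |
| Yang–Zhu [9] | — | $\log n$ | second | 1 (a prefix is reusable) |
| This work | $\log(nN_S)$ | $\log\log(nN_S)$ | any fixed order | $N_S$ |

*Table I. Unbiased shadow protocols with worst-case Frobenius-norm guarantees. Constants are omitted.*

The ensemble of Ref. [5] does not satisfy Theorem 1, even with Haar-random blocks.

**Proposition 1 (Staggered layers are not sufficient).** Consider the periodic two-layer ensemble of Ref. [5] with Haar-random $k$-qubit blocks, where $n/k$ is even and $k$ exceeds an absolute constant. There are a state and a traceless observable with $\|O\|_2=1$ for which the estimator (1) satisfies $\mathbb E[\hat o^8]\ge(5/4)^{n/(2k)}$.

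### B. Exact classical post-processing

The channel $\mathcal M^{-1}$ is exactly a matrix product operator (MPO) of bond dimension $m+1$ (Appendix C). Each $|\psi_b\rangle$ has bond dimension $2^\ell$. With the smallest admissible $\ell$ and blocks of $\Theta(\ell)$ qubits, Eq. (1) can thus be evaluated in time $\operatorname{poly}(n,t,1/\epsilon)$ whenever $O$ is an MPO of polynomial bond dimension. In Corollary 1 this time is $\operatorname{poly}(n,N_S,1/\eta)$.

### C. Application to sample means

A variance bound gives high confidence only after a step such as median of means. The higher moments make this step unnecessary.

**Corollary 2 (Concentration).** Let $r\ge4$ be even, and take $t=3r$ and $\epsilon=r^{-2}N_S^{-1/2}$ in Theorem 1. For every $\rho$, $O$ and $N_U\ge1$, with probability at least $1-e^{-r}$,

$$|\bar o-\operatorname{Tr}(O\rho)|=O\Big(\sqrt{r/T}+r^2/T\Big)\|O_0\|_2 .$$

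For $N_S=1$, the term $r^2/T$ improves to $r/T$.

The depth on a line is $O(r\log(nrN_S))$. It does not depend on $N_U$, so any precision can be reached with the same circuits.

## III. Discussion

At logarithmic depth, unbiased shadows can reproduce every fixed moment of the Haar estimator for full-support observables, with errors controlled by Frobenius norms. The second moment gives the variance guarantee, and concentration over bases gives the optimal depth for basis reuse.

Our blocks have about $18\log_2 n$ qubits, compared with about $2\log_2n$ in Ref. [5], and we have not optimized this constant. Blocks forming $t$-designs with $t\ge4$ require non-Clifford gates. Equation (3) holds for each fixed state and list of observables, as it must, because one basis is not informationally complete. We leave open the optimal dependence of the depth on $t$.

## Appendix A: Related work

**Shallow shadows.** Reference [5] is the closest work. We borrow its decomposition of observables by block support and its method of writing the inverse channel as an MPO. Yang and Zhu [9] obtain variance $3\|O\|_2^2$ at all-to-all depth $O(\log n)$. Their protocol resamples the end of the circuit on every shot.

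**Tails and basis reuse.** For global ensembles, see Refs. [2–4] and, for Clifford circuits with $T$ gates, Ref. [11]. Reuse of shallow bases was analysed for typical input states in Ref. [10]. Our bounds hold for every input state.

**Random tensor networks.** Lee, Kwon and Cho [12] showed that local random unitaries acting on shared Bell pairs produce approximate state designs. Our basis vectors have this form. Bell measurements were used for shadows in Ref. [13], and the permutation expansion in Lemma 5 is standard [14,15]. Lemma 1 is the usual tensorization argument from hypercontractivity. The averaging in Appendix D.3 adapts Hoeffding's treatment of U-statistics [16].

**Depth lower bounds.** The dependence on $n$ in Theorem 2 comes from the phase-hiding mechanism of Du et al. [17], of which we include a short version. The multi-shot lower bounds of Ref. [5] concern two particular ensembles and the estimator (1).

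## Appendix B: Preliminaries

We repeatedly use $(1+y)^m-1\le2my$ for $0\le my\le1$.

**Fact 1.** Let $r\ge2$, and let $X_1,\dots,X_N$ be independent real random variables.

(a) If they are identically distributed, symmetrization and Khintchine's inequality give
$$\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|_{L^r}\le2\sqrt{rN}\,\|X_1\|_{L^r}.$$

(b) If they are centered, then for an absolute constant $c$ [18],
$$\Big\|\sum_jX_j\Big\|_{L^r}\le c\sqrt r\Big(\sum_j\mathbb EX_j^2\Big)^{1/2}+c\,r\Big(\sum_j\mathbb E|X_j|^r\Big)^{1/r}.$$

For a random element $Y$ of a finite-dimensional Hilbert space and $r\ge2$, define the norm

$$[Y]_r=\sup_{\|X\|\le1}\|\langle X,Y\rangle\|_{L^r}.$$

Operators carry the Hilbert–Schmidt inner product.

**Lemma 1.** If $Y$ and $Y'$ are independent, then $[Y\otimes Y']_r\le[Y]_r[Y']_r$.

*Proof.* Write $X=\sum_jX_j\otimes e_j$ with $e_j$ orthonormal. Integrate over $Y'$ first, and then use the triangle inequality in $L^{r/2}$:

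$$\|\langle X,Y\otimes Y'\rangle\|_{L^r}^2\le[Y']_r^2\,\Big\|\sum_j|\langle X_j,Y\rangle|^2\Big\|_{L^{r/2}}\le[Y']_r^2[Y]_r^2\sum_j\|X_j\|^2.\qquad\square$$

**Lemma 2 (Chains with defects).** For $i\in[m]$ and labels $\alpha,\beta$ in a set of size $\chi$, let $Y_i^{\alpha\beta}$ and $\Delta_i^{\alpha\beta}$ be random elements of a Hilbert space $\mathcal K_i$. Assume that the families belonging to different $i$ are independent. Fix $0<\omega\le1$, and for an interval $J=[i,j]$ set

$$Y_J^{\alpha\beta}=\omega^{j-i}\sum_{\alpha_i,\dots,\alpha_{j-1}}Y_i^{\alpha\alpha_i}\otimes Y_{i+1}^{\alpha_i\alpha_{i+1}}\otimes\cdots\otimes Y_j^{\alpha_{j-1}\beta}.\tag{B1}$$

Suppose that $[Y_J^{\alpha\beta}]_r\le B$ and $[\Delta_i^{\alpha\beta}]_r\le\zeta_i$ for all indices, where $B\ge1$.

(a) Replacing $Y_i$ by $\Delta_i$ for all $i\in Z\subseteq J$ gives a chain of norm at most $B\prod_{i\in Z}(\chi^2B\zeta_i)$.

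(b) If all $\zeta_i\le\zeta$ and $m\chi^2B\zeta\le1$, then $[(Y+\Delta)_J^{\alpha\beta}-Y_J^{\alpha\beta}]_r\le2m\chi^2B^2\zeta$.

*Proof.* Fix the summed labels adjacent to $Z$, in at most $\chi^{2|Z|}$ ways. What remains is a power of $\omega$ times a tensor product of $|Z|$ entries of $\Delta$ and at most $|Z|+1$ chains of the form (B1). These factors are independent, so Lemma 1 gives (a). Summing over nonempty $Z$ gives (b). $\square$

**Lemma 3 (Permutation contractions).** Let $X_1,\dots,X_r$ act on a set of blocks. Suppose that each $X_a$ is either a density matrix, or satisfies $\|X_a\|_2\le1$ and has zero partial trace over every block. If $W_{\pi_i}$ permutes the $r$ copies of block $i$, then

$$\Big|\operatorname{Tr}\Big[\bigotimes_iW_{\pi_i}\,(X_1\otimes\cdots\otimes X_r)\Big]\Big|\le1.$$

*Proof.* The trace vanishes if some $\pi_i$ fixes an operator of the second kind, so assume that none does. By convexity, take the density matrices to be pure, and regard each as two unit vectors. The trace is now a tensor network in which no tensor is contracted with itself. Merge two tensors at a time over all their shared indices. This creates no self-contraction, and $\|AB\|_2\le\|A\|_2\|B\|_2$ applies at each step. $\square$

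## Appendix C: Tensor-network form of the shadow channel

Put $q=2^\ell$, and let $K_i$ be the dimension of block $i$. The assumptions of Theorem 1 give

$$q\ge8mt^2\ge32t,\qquad K_i\ge q^{18}.\tag{C1}$$

Let $\mathcal D_i$ be the completely depolarizing channel on block $i$. For $u\subseteq[m]$, define the orthogonal projection

$$\Pi_u=\prod_{i\in u}(\mathrm{id}-\mathcal D_i)\prod_{i\notin u}\mathcal D_i.$$

Thus $X^\circ=\Pi_{[m]}X$. We use the notation $X^\circ$ in the same way for operators on a single block or an interval of blocks. Write $K_S=\prod_{i\in S}K_i$, and let $\partial S$ be the set of links $(i,i+1)$ with exactly one end in $S$.

**Lemma 4.** For $2$-design blocks, $\mathcal M=\sum_um_u\Pi_u$, where

$$m_u=\prod_{i\in u}\frac1{K_i^2-1}\sum_{S\subseteq u}(-1)^{|u\setminus S|}K_S\,q^{-|\partial S|}=\frac{1+\theta_u}{K_u\,q^{|\partial u|}},\qquad|\theta_u|\le q^{-14}.\tag{C2}$$

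*Proof.* We may take Haar-random blocks. Then $\mathcal M$ commutes with conjugation by products of block unitaries. The ranges of the $\Pi_u$ are inequivalent irreducible representations of this group, so $\mathcal M$ is a scalar $m_u$ on each. Taking the trace of $\mathcal M\Pi_u$ gives

$$m_u\prod_{i\in u}(K_i^2-1)=\mathbb E\sum_b\big\|\Pi_u(|\psi_b\rangle\langle\psi_b|)\big\|_2^2.$$

Expand $\Pi_u=\sum_{S\subseteq u}(-1)^{|u\setminus S|}\prod_{i\notin S}\mathcal D_i$. The marginal of $|\psi_b\rangle$ on $S$ has purity $q^{-|\partial S|}$. Up to its sign, the term $S$ therefore contributes $K_Sq^{-|\partial S|}/d$ for each $b$. This proves the first formula.

Removing one block from $S$ multiplies $K_Sq^{-|\partial S|}$ by at most $q^{-16}$. Hence

$$|\theta_u|\le(1+2q^{-36})^m(1+q^{-16})^m-1\le q^{-14}.\qquad\square$$

The first formula in Eq. (C2) factorizes over the maximal intervals of $u$, and each factor is computable with $2\times2$ transfer matrices. As in Ref. [5], $m_u^{-1}$ is then obtained by scanning the chain while storing the length of the current interval. This is an MPO for $\mathcal M^{-1}$ of bond dimension $m+1$.

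## Appendix D: Proof of Theorem 1

Replacing $t$ by $\nu$, we may assume that $t=(p+1)s$, which is even. We normalize $\|O_a\|_2=1$. The $s$th power of the left side of Eq. (3) is the mean of a balanced polynomial of degree at most $(t,t)$ in each $V_i,\overline V_i$. We may therefore take the blocks to be Haar random. We prove the bound with $\epsilon/2$ in place of $\epsilon$.

### 1. Gaussian matrix product states

Let $g_i^{\alpha\beta}\in\mathbb C^{K_i}$, with $0\le\alpha,\beta<q$, be independent standard complex Gaussian vectors. Let $\gamma_J^{\alpha\beta}$ be their chain (B1) with $\omega=q^{-1/2}$, and put $\gamma=\gamma_{[m]}^{00}$. Define

$$G(\gamma)=\langle\gamma|\rho|\gamma\rangle\prod_{a=1}^p\langle\gamma|O_a^\circ|\gamma\rangle .$$

**Lemma 5.** For all intervals and labels,

$$[\gamma_J^{\alpha\beta}]_{2t}\le\sqrt t,\qquad\big[(|\gamma_J^{\alpha\beta}\rangle\langle\gamma_J^{\alpha'\beta'}|)^\circ\big]_t\le t.$$

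Moreover, $|\mathbb EG(\gamma)-\mathbb E_{\mathrm H}[\hat o_1^\circ\cdots\hat o_p^\circ]|\le(m+1)t^{p+2}/q$.

*Proof.* For $\pi\in S_r$, let $|\pi|$ be $r$ minus the number of cycles. Wick's theorem pairs the kets and bras at block $i$ by a permutation $\pi_i$. On the link $(i,i+1)$, one label remains free for each cycle of $\pi_i^{-1}\pi_{i+1}$. Therefore

$$\mathbb E\bigotimes_{a=1}^r|\gamma_J^{\alpha_a\beta_a}\rangle\langle\gamma_J^{\alpha'_a\beta'_a}|=\sum_{\boldsymbol\pi\in S_r^J}c(\boldsymbol\pi)\prod_{i,i+1\in J}q^{-|\pi_i^{-1}\pi_{i+1}|}\bigotimes_{i\in J}W_{\pi_i}.\tag{D1}$$

Here $c(\boldsymbol\pi)\in\{0,1\}$ records whether the end labels match. It equals $1$ when all end labels are $0$.

Since $\sum_\pi q^{-|\pi|}=\prod_{j<r}(1+j/q)$, the coefficients in Eq. (D1) sum to at most $r!\,e^{mr^2/(2q)}$. For $r=t$ this is at most $t!\,e^{1/16}\le t^t$. Apply Lemma 3 to $t$ copies of a pure state to obtain the first bound. Apply it to $t/2$ copies each of $X^\circ$ and $X^{\circ\dagger}$ to obtain the second.

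Now take $r=p+1$. The constant sequences $\boldsymbol\pi$ give the sum in Eq. (2) for the observables $O_a^\circ$. The other sequences have total weight at most $(p+1)!\,mt^2/q$, and Lemma 3 bounds each contraction by $1$. The prefactor in Eq. (2) lies in $[1-p^2/d,1]$. The claim follows from $(p+1)!\le t^p$ and $d\ge q$. $\square$

### 2. Coupling the circuit to Gaussian tensors

**Lemma 6 (One block).** Let $V$ be Haar random on $\mathbb C^K$ with $K\ge q^{18}$. Let $e_1,\dots,e_{q^4}$ be orthonormal, and set $v_\mu=\sqrt K\,V^\dagger e_\mu$. There is a coupling with independent standard Gaussian vectors $g_\mu$ such that, for all $\mu,\mu'$,

$$[v_\mu-g_\mu]_{2t}\le q^{-6},\qquad\big[(v_\mu v_{\mu'}^\dagger-g_\mu g_{\mu'}^\dagger)^\circ\big]_t\le q^{-6}.$$

*Proof.* By the QR decomposition of a complex Gaussian matrix, we can take

$$g_\mu=\sqrt K\,V^\dagger f_\mu,\qquad\sqrt K f_\mu=\sum_{\lambda<\mu}z_{\lambda\mu}e_\lambda+\sqrt{\Gamma_\mu}\,e_\mu.$$

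The $z_{\lambda\mu}$ are standard complex Gaussians, and $\Gamma_\mu$ is a sum of $K-\mu+1$ independent unit exponentials. These variables are independent of each other and of $V$.

Put $h_\mu=\|f_\mu-e_\mu\|$. Then

$$\sqrt K\,h_\mu\le\Big(\sum_{\lambda<\mu}|z_{\lambda\mu}|^2\Big)^{1/2}+\frac{|\Gamma_\mu-K|}{\sqrt K}.$$

By the moments of the Gamma distribution, the first term has $L^{2t}$ norm at most $\sqrt{q^4+t}$. By Fact 1(a), the second has norm at most $1+6t^{3/2}$. Their sum is at most $2q^2$, so $\|h_\mu\|_{L^{2t}}\le2q^{-7}$.

For a Haar-random unit vector $\phi$, we have $\mathbb E(K\phi\phi^\dagger)^{\otimes t}=c\sum_\pi W_\pi$ with $c\le1$. Lemma 3 gives $[\sqrt K\phi]_{2t}\le\sqrt t$ and $[(K\phi\phi^\dagger)^\circ]_t\le t$. Conditioning on $f_\mu$, we obtain

$$[v_\mu-g_\mu]_{2t}\le2\sqrt t\,q^{-7}\le q^{-6}.$$

For a fixed matrix $E$, diagonalizing its Hermitian and anti-Hermitian parts gives $[(KV^\dagger EV)^\circ]_t\le2t\|E\|_1$. Take $E=e_\mu e_{\mu'}^\dagger-f_\mu f_{\mu'}^\dagger$. Then $\|E\|_1\le h_\mu+h_{\mu'}+h_\mu h_{\mu'}$, which has $L^t$ norm at most $6q^{-7}$. Conditioning on $E$ gives the bound $12tq^{-7}\le q^{-6}$. $\square$

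For $x\in\{0,1\}^{2\ell}$, consider the following outcome. Every Bell pair is found in $(|00\rangle+|11\rangle)/\sqrt2$, the registers $L_1,R_m$ read $0$, and every $C_i$ reads $x$ padded with zeros. Call its basis vector $\psi_x$. Then $\sqrt d\,\psi_x$ is the chain (B1), with $\omega=q^{-1/2}$ and end labels $0$, of the vectors

$$v_i^{x,\alpha\beta}=\sqrt{K_i}\,V_i^\dagger|\alpha,x,\beta\rangle .$$

There are $q^4$ such vectors in each block. Apply Lemma 6 independently in every block, and let $\gamma_x$ be the corresponding Gaussian chains. They use disjoint sets of Gaussian vectors, so the $q^2$ chains $\gamma_x$ are independent copies of $\gamma$.

**Lemma 7 (The whole chain).** For every $x$,

$$[\sqrt d\,\psi_x-\gamma_x]_{2t}\le\frac1{4q},\qquad\big[\mathcal M^{-1}(\psi_x\psi_x^\dagger)-(\gamma_x\gamma_x^\dagger)^\circ\big]_t\le\frac1q .$$

*Proof.* We omit $x$. The first bound follows from Lemma 2(b) with $Y=g$, $\Delta=v-g$, $\chi=q$, $B=\sqrt t$ and $\zeta=q^{-6}$.

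The operator $\Psi=d\,\psi\psi^\dagger$ is the chain of the tensors $v_i^{\alpha\beta}v_i^{\alpha'\beta'\dagger}$, with $\chi=q^2$ and $\omega=1/q$. Apply Lemma 2(b) with $Y=(gg'^\dagger)^\circ$ and $Y+\Delta=(vv'^\dagger)^\circ$. Lemmas 5 and 6 allow $B=t$ and $\zeta=q^{-6}$. On every interval, the two chains thus differ by at most $2mt^2/q^2\le1/(4q)$. In particular,

$$[\Psi^\circ-(\gamma\gamma^\dagger)^\circ]_t\le1/(4q),\tag{D2}$$

and every chain of the tensors $(vv'^\dagger)^\circ$ has norm at most $2t$.

Next let $u\ne[m]$. The operator $\Pi_u\Psi$ is a chain of the tensors $(vv'^\dagger)^\circ$, with defects $\mathcal D_i(vv'^\dagger)$ at the blocks $i\notin u$. Each defect equals $0$ or $I$, so its norm is at most $\sqrt{K_i}$. Lemma 2(a), Eq. (C2) and $|\partial u|\le2(m-|u|)$ give

$$[\Pi_u\Psi]_t\le2t\prod_{i\notin u}2tq^4\sqrt{K_i},\qquad d\,m_u\ge\frac12\prod_{i\notin u}\frac{K_i}{q^2}.$$

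Consequently,

$$\sum_{u\ne[m]}\frac{[\Pi_u\Psi]_t}{d\,m_u}\le4t\big((1+2tq^{-3})^m-1\big)\le\frac2{q^2}.\tag{D3}$$

Finally, $\mathcal M^{-1}(\psi\psi^\dagger)=\sum_u\Pi_u\Psi/(d\,m_u)$. The term $u=[m]$ differs from $\Psi^\circ$ by at most $4tq^{-14}\le q^{-2}$ in norm. Adding Eqs. (D2) and (D3) proves the claim. $\square$

### 3. Averaging within one basis

Define

$$F(\psi)=d\langle\psi|\rho|\psi\rangle\prod_{a=1}^p\operatorname{Tr}[O_a\mathcal M^{-1}(\psi\psi^\dagger)].$$

By Lemma 5 and a decomposition of $\rho$ into pure states, each of the $p+1$ factors of $G(\gamma_x)$ has $L^t$ norm at most $t$. By Lemma 7, it differs from the corresponding factor of $F(\psi_x)$ by at most $t/q$ in $L^t$. For the first factor, this follows from Cauchy–Schwarz, which gives the bound $(2\sqrt t+1)/(4q)$. Since $t=(p+1)s$, Hölder's inequality yields

$$\|G(\gamma_x)\|_{L^s}\le t^{p+1},\qquad\|F(\psi_x)-G(\gamma_x)\|_{L^s}\le t^{p+1}\big((1+1/q)^{p+1}-1\big)\le\frac{t^{p+2}}q.\tag{D4}$$

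Let $b\oplus x$ be the outcome obtained from $b$ by adding $x$ modulo $2$ in every register $C_i$. This operation permutes the outcomes, so

$$\mathbb E_b[\hat o_1\cdots\hat o_p\mid U]=\frac1d\sum_bF(\psi_b)=\frac1d\sum_b\frac1{q^2}\sum_xF(\psi_{b\oplus x}).$$

Fix $b$. The family $(\psi_{b\oplus x})_x$ is obtained from $(\psi_x)_x$ by multiplying each $V_i$ on the left by a fixed Pauli operator. The two families thus have the same law. With $\mu_{\mathrm H}=\mathbb E_{\mathrm H}[\hat o_1^\circ\cdots\hat o_p^\circ]$, the triangle inequality bounds the left side of Eq. (3) by

$$\max_x\|F(\psi_x)-G(\gamma_x)\|_{L^s}+\Big\|\frac1{q^2}\sum_xG(\gamma_x)-\mathbb EG\Big\|_{L^s}+|\mathbb EG-\mu_{\mathrm H}|.$$

Because the $\gamma_x$ are independent, Fact 1(a) bounds the middle term by $2\sqrt s\,t^{p+1}/q\le t^{p+2}/q$. Equation (D4) and Lemma 5 bound the other two terms. The total is at most $(m+3)t^{p+2}/q\le\epsilon t^p/2$. This proves Theorem 1. $\square$

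### 4. Circuit depth

Take $\ell=\lceil\log_2(8nt^2/\epsilon)\rceil$ and blocks of $\Theta(\ell)$ qubits. On a $\delta$-dimensional grid, use boxes of side $\Theta(\ell^{1/\delta})$ in snake order. The Bell measurements then take depth $O(\ell^{1/\delta})$ by routing between adjacent boxes. With all-to-all connectivity they take constant depth.

By Theorem 2 of Ref. [8], exact unitary $t$-designs on $k$ qubits have ancilla-free circuits of depth $\widetilde O(t)k^{1/\delta}$ on grids and $\widetilde O(t)\log k$ with all-to-all connectivity. Here $\widetilde O$ hides logarithms of $t$. The total depths are therefore $\widetilde O(t)\ell^{1/\delta}$ and $\widetilde O(t)\log\ell$.

On a line there is also an implementation that is easy to sample. Brickwork circuits of Haar-random two-qubit gates have a spectral gap bounded below by an absolute constant, uniformly in the number of qubits and the representation [19]. Let $V_i$ be such a circuit of depth $O(t\ell)$, followed by a uniformly random Clifford unitary. The latter has depth $O(\ell)$ and makes $V_i$ an exact $3$-design [20], so $\mathcal M$ is unchanged. We choose the depth so that

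$$\|\mathbb E\,\sigma(V_i)\|_\infty\le K_i^{-4t}/(2m)$$

for every nontrivial irreducible representation $\sigma$ contained in $V^{\otimes t}\otimes\overline V^{\otimes t}$.

Let $f\ge0$ be a balanced polynomial of degree at most $(t,t)$. In its Fourier expansion $f(V)=\sum_\sigma d_\sigma\operatorname{Tr}[\hat f(\sigma)\sigma(V)]$, positivity gives $\|\hat f(\sigma)\|_\infty\le\mathbb E_{\rm Haar}f$. Since $\sum_\sigma d_\sigma^2\le K_i^{4t}$,

$$\mathbb Ef(V_i)\le\big(1+1/(2m)\big)\,\mathbb E_{\rm Haar}f.$$

Apply this one block at a time to the $s$th power of the deviation in Eq. (3). The total loss is a factor below $2$, which our bound $\epsilon/2$ absorbs. Hence Eq. (3) holds at depth $O(t\ell)$.

## Appendix E: Proof of Theorem 2

### 1. Upper bounds

Use Corollary 1 with $\eta=1$, so that $\ell=\Theta(\log(nN_S))$, and apply Appendix D.4. If $18\ell>n$, then $\log(nN_S)=\Theta(n)$, and we use a global exact $4$-design from Ref. [8] instead. Its variance is at most $(3/N_S+4/d)\|O_0\|_2^2$ [5], which is at most $7\|O_0\|_2^2/N_S$.

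### 2. Lower bounds

Let the depth be $L$, and put $Q_j=U^\dagger Z_jU$. Set $w=(2L+1)^\delta$ on a grid, with $\delta=1$ for the line, and $w=2^L$ for all-to-all circuits. Each $Q_j$ acts on at most $w$ qubits, and each qubit lies in the support of at most $w$ of the $Q_j$.

**Dependence on $N_S$.** Some fixed set $A$ of at most $w$ qubits contains the support of $Q_1$ with probability $\kappa$. On a grid $\kappa=1$, and in general we can ensure $\kappa\ge n^{-w}$.

Let $K=2^{|A|}$. Draw a Haar-random pure state $\phi$ and a uniformly random nonidentity Pauli operator $P$ on $A$. Set

$$\rho=\phi\otimes|0\rangle\langle0|,\qquad O=P\otimes|0\rangle\langle0|,\qquad\|O_0\|_2^2=K.$$

Fix $U$ with $Q_1$ supported in $A$. The state $\phi'=Q_1\phi Q_1$ is also Haar random, and it gives the same outcome distribution as $\phi$. For any number of shots, the averaged mean squared error is therefore at least

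$$\frac14\,\mathbb E\big(\operatorname{Tr}P(\phi-\phi')\big)^2=\frac14\cdot\frac K{K^2-1}\cdot2\Big(1-\frac1{K+1}\Big)\ge\frac1{3K}.$$

It follows that $CK/N_S\ge\kappa/(3K)$, and hence

$$N_S\le3C\,4^w/\kappa.\tag{E1}$$

**Dependence on $n$.** Let $|x\rangle$ and $|y\rangle$ be product states whose first qubits are $|0\rangle$ and $|1\rangle$, and whose other qubits are independent and Haar random. Let $\rho_\pm$ be the states $(|x\rangle\pm|y\rangle)/\sqrt2$, and set $O=|x\rangle\langle y|+|y\rangle\langle x|$. Then $\operatorname{Tr}(O\rho_\pm)=\pm1$ and $\|O_0\|_2^2=2$.

Fix $U$, and let $p_x,p_y$ be the outcome distributions of $|x\rangle,|y\rangle$. The total variation distance between single shots on $\rho_+$ and $\rho_-$ is at most $\sum_b\sqrt{p_x(b)p_y(b)}$. Greedily select $M\ge(n-w)/w^2$ operators $Q_j$ whose supports are disjoint and avoid the first qubit. The corresponding bits are independent under both $p_x$ and $p_y$. Discarding the other bits can only increase the sum, so

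$$\sum_b\sqrt{p_x(b)p_y(b)}\le\prod_j\Big(1-\tfrac18\big(\langle x|Q_j|x\rangle-\langle y|Q_j|y\rangle\big)^2\Big).$$

Write $Q_j=\sum_{P\ne I}c_PP$ with $\sum_Pc_P^2=1$, and let $|P|$ denote the Pauli weight. The squared difference has mean $2\sum_Pc_P^23^{-|P|}\ge2\cdot3^{-w}$, and the factors are independent. Averaging over $U$, we find $x,y$ for which the two laws of $(U,b_1,\dots,b_{N_S})$ have total variation distance

$$\tau\le N_S\exp\Big(-\frac{n-w}{4w^23^w}\Big).$$

Unbiasedness and Cauchy–Schwarz give

$$4\le2\tau\,(\mathbb E_+f_O^2+\mathbb E_-f_O^2)\le4\tau(1+2C/N_S).$$

Therefore

$$n\le w+4w^23^w\ln(N_S+2C).\tag{E2}$$

On a grid, Eq. (E1) gives $\log N_S=O(w)$, and Eq. (E2) then gives $\log n=O(w)$. For all-to-all circuits, Eq. (E1) gives $\log N_S=O(w\log n)$. Equation (E2) again gives $\log n=O(w)$, so $\log(nN_S)=O(w^2)$. Substituting the values of $w$ proves the theorem. $\square$

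## Appendix F: Staggered layers are not sufficient

We prove Proposition 1. Let $D=2^k$, $\rho=I/d$ and $O=P/\sqrt d$. Here $P$ is a nonidentity Pauli operator $P_i$ on each odd block of the first layer, and the identity on the even blocks.

The outcome $b$ is uniform, and each second-layer block meets exactly one odd block. Thus $\langle\psi_b|P|\psi_b\rangle$ is a product of $n/(2k)$ independent copies of

$$y=\operatorname{Tr}(VP_1V^\dagger B).$$

The unitary $V$ is Haar random. The matrix $B$ is independent of $V$ and is the traceless part of the marginal, on the first block, of the second-layer basis vector. Each of its two half-block marginals has mean purity $2\sqrt D/(D+1)$, so

$$\alpha:=\mathbb Ey^2=\frac{D\,\mathbb E\|B\|_2^2}{D^2-1}=\frac{3D+1}{(D+1)^3}<\frac3{D^2},$$

in agreement with Ref. [5]. The eigenvalue of $\mathcal M$ on $P$ is $\alpha^{n/(2k)}$, and hence $\hat o=\prod_i y_i/(\alpha D)$.

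Expand $\mathbb E_Vy^8$ by the Weingarten formula, in which $\mathrm{Wg}(\pi)=D^{-8}(\delta_{\pi,e}+O(1/D))$ [21]. For each of the $105$ pairings $\pi$,

$$\operatorname{Tr}(W_\pi P_1^{\otimes8})=D^4,\qquad\operatorname{Tr}(W_\pi B^{\otimes8})=\|B\|_2^8.$$

For every other permutation, these traces are at most $D^3$ and $\|B\|_2^8$ in modulus. Hence $\mathbb E_Vy^8=(105+O(1/D))D^{-4}\|B\|_2^8$. Jensen's inequality gives $\mathbb Ey^8\ge(105-O(1/D))\alpha^4$. Each factor of $\hat o$ therefore has eighth moment at least $(105-O(1/D))/81$, which exceeds $5/4$ for large $D$. $\square$

## Appendix G: Consequences of the moment bound

Snapshots have unit trace, so we may assume that $O$ is traceless with $\|O\|_2=1$.

### 1. Comparison with Haar moments

Put $O'=O-O^\circ$. Since $\Pi_uO$ acts as the identity outside $u$, we have $\|\Pi_uO\|_\infty\le q^{-9(m-|u|)}\|\Pi_uO\|_2$. Cauchy–Schwarz gives

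$$\|O'\|_\infty\le\big((1+q^{-18})^m-1\big)^{1/2}\le1/q.$$

For even $p$, convexity gives

$$\mathbb E_{\mathrm H}[\hat o^p]\ge\mathbb E_{\mathrm H}[(\hat o^\circ)^p]+p\,\mathbb E_{\mathrm H}[(\hat o^\circ)^{p-1}\hat o'].$$

Expand the last moment by Eq. (2). Because $\operatorname{Tr}O'=\operatorname{Tr}(O'O^\circ)=0$, a nonzero cycle through $O'$ contains either $\rho$ or at least two copies of $O^\circ$. Each permutation thus contributes at most $\|O'\|_\infty$ in modulus. The last term is at most $p(p+1)!/q\le\epsilon(2p+2)^p$ in modulus. Combining this with Theorem 1 for $s=2$ proves Eq. (4). $\square$

### 2. Proof of Corollary 1

Let $g_U=\mathbb E_b[\hat o\mid U]$. The law of total variance gives

$$T\operatorname{Var}[\bar o]=\operatorname{Var}[\hat o]+(N_S-1)\operatorname{Var}[g_U].$$

The two variances involve block moments of order at most $3$ and $4$, respectively, so we may compute them with Haar-random blocks. Equation (4) gives $\operatorname{Var}[\hat o]\le\operatorname{Var}_{\mathrm H}[\hat o]+72\epsilon$. Theorem 1 with $(p,s)=(1,2)$ gives $\operatorname{Var}[g_U]\le16\epsilon^2$. The total excess is at most $72\epsilon+16N_S\epsilon^2\le3\eta/4$. The claim follows because Eq. (2) gives

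$$\operatorname{Var}_{\mathrm H}[\hat o]=\frac{d+1}{d+2}\big(1+2\operatorname{Tr}\rho O^2\big)-(\operatorname{Tr}\rho O)^2\ge\frac34.\qquad\square$$

### 3. Proof of Corollary 2

Apply Theorem 1 with $(p,s)=(1,r)$, with $(2,r)$, and with $(p,2)$ for even $p\le r$. Together with Eq. (2), this gives

$$\|g_U-\operatorname{Tr}\rho O^\circ\|_{L^r}\le2r\epsilon,\qquad\big\|\mathbb E_b[\hat o^2\mid U]\big\|_{L^r}\le12,\qquad\|\hat o\|_{L^p}\le5p.$$

Split the error as

$$\bar o-\operatorname{Tr}\rho O=\frac1{N_U}\sum_i(g_{U_i}-\mathbb Eg_U)+\frac1T\sum_{i,j}(\hat o_{ij}-g_{U_i}).$$

By Fact 1(a), the first term has $L^r$ norm at most $4r\epsilon\sqrt{r/N_U}\le\sqrt{r/T}$. For the second term, apply Fact 1(b) conditionally on the bases, and then take the $L^r$ norm over the bases. The result is $O(\sqrt{r/T}+r^2T^{1/r-1})$.

If $T\le16^r$, then $T^{1/r}\le16$. Otherwise $T^{1/r-1}\le2^{-r}T^{-1/2}$. In both cases the $L^r$ norm of the error is $O(\sqrt{r/T}+r^2/T)$, and Markov's inequality proves the first claim.

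For $N_S=1$ the estimates are independent. Symmetrization bounds the $L^r$ norm of the error by $\frac2T\|\sum_j\varepsilon_j\hat o_j\|_{L^r}$, where the $\varepsilon_j$ are independent random signs. The $r$th moment of this sum is a positive combination of products of even moments $\mathbb E\hat o^p\le(5e)^pp!$. The right side is the $p$th moment of a Laplace variable of scale $5e$. A sum of $T$ independent such variables has $L^r$ norm $O(\sqrt{rT}+r)$, and Markov's inequality completes the proof. $\square$
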